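\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{\Theta}}

\title{A Short Proof of the Rate for Hypergraphon Estimation via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Balasubramanian's rate of convergence for least squares estimation of sparse Simple Lipschitz Hypergraphons. The estimator is rounded to a lattice, in the analysis only, and its error is then controlled by one exponential sum. The proof covers the original estimator on the whole original range of sparsity, loses no logarithm, and gives a constant that does not depend on the order of the hypergraph.
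\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n$ vertices carry hidden labels $X_1,\ldots,X_n\in[0,1]$, and let each set of $m$ vertices form a hyperedge with probability $\rho_n$ times a Lipschitz function of its labels. The problem is to estimate these probabilities from one observed hypergraph. \citet{bala2021} showed that the least squares fit of a balanced block model does so with mean squared error of order
\[
\rho_n^{\frac{2m+2}{m+2}}\,n^{-\frac{2m}{m+2}}+\rho_n\frac{\log n}{n^{m-1}}.
\]
Sparsity is what makes this delicate. The noise has variance at most $\rho_n$, but it is not sub-Gaussian at that scale, and the fitted probabilities are not constrained to be of order $\rho_n$.

For graphs, the rate was found by \citet{gao2015} in the dense case and by \citet{klopp2017} in the sparse case. \citet{gao2016} treated sparse graphs with the fit constrained to $[0,\rho_n]$, and \citet{donier2023} treated bipartite graphs under a Bernstein condition on the noise. For tensors, \citet{wang2019} analyzed block least squares under sub-Gaussian noise, and \citet{zhou2026} applied spectral norm bounds to sparse models with a fixed number of classes. The only proof we know of the hypergraphon theorem itself is the original one, which follows \citet{klopp2017}. It splits the stochastic error into a clustering part and a within-block part. The latter needs a net of the unit ball that respects the Frobenius norm and the max-norm at once. Three tail bounds are derived from Bernstein's inequality, and then combined and integrated.

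In this work we dispense with the splitting, the net and the integration of tails. We round the fit to a lattice whose entries lie in $[0,8\rho_n]$ and whose mesh on a block $B$ is $8\sqrt{\rho_n/|B|}$. Since the fit is an orthogonal projection, Pythagoras' theorem shows that the rounded fit is still a near-minimizer. The exponential moment attached to a lattice point decays like a Gaussian in its distance from the truth. The mesh is chosen so that these moments sum to at most $3$ per block, and Jensen's inequality turns this into a bound in expectation.

The ingredients have precedents. Risk bounds obtained by summing exponential moments over a discrete model go back to \citet{barron1991}. Lattices as substitutes for linear models appear in \citet{birge2006}. Closest to our argument is \citet[Corollary~II.7]{brinda2018}, where a Gaussian sum over a grid removes a logarithm from the risk of maximum likelihood on that grid. Subtracting a quadratic from the noise term is the offset device of \citet{liang2015}. From \citet{klopp2017} and \citet{bala2021} we keep two ideas: a union bound over individual blocks, and approximation by sorting the labels. Our contribution is the reduction of the unconstrained sparse estimator to a single Gaussian sum. No result of these papers is used in the proof.

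\subsection{Notations}\label{sec:notation}

Throughout, $n\ge m\ge2$, $[n]=\{1,\ldots,n\}$, and $H$ is the set of $m$-element subsets of $[n]$. Every tensor indexed by $[n]^m$ is symmetric and vanishes on tuples with a repeated index, so we identify it with a vector in $\R^H$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the inner product, Euclidean norm and max-norm of $\R^H$. The Frobenius norm is then given by $\|\cdot\|_F^2=m!\,\|\cdot\|^2$. In proofs we shorten $\rho_n$ to $\rho$.

\section{Block Models and Simple Hypergraphons}\label{sec:models}

\subsection{Stochastic Block Models}

For positive integers $k,n_0$ with $kn_0\le n$, let $\mathcal Z_{n,k,n_0}$ be the set of maps $z:[n]\to[k]$ whose classes $z^{-1}(a)$ all have at least $n_0$ vertices. Such a map partitions $H$ into \emph{blocks}: two elements of $H$ lie in the same block when their vertices have the same multiset of $z$-values. The number of blocks is at most
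\[
K=\binom{k+m-1}{m}.
\]
Let $\mathcal T_z\subset\R^H$ be the linear space of vectors that are constant on each block. Equivalently, $\bT\in\mathcal T_z$ when $\bT_j=\bQ_{z(j_1),\ldots,z(j_m)}$ for all $j=\{j_1,\ldots,j_m\}\in H$ and some symmetric tensor $\bQ$. Let $\mathcal T$ be the union of the $\mathcal T_z$ over $z\in\mathcal Z_{n,k,n_0}$.

\subsection{The Class of Simple Lipschitz Hypergraphons}

\begin{define}[Simple Lipschitz Hypergraphon and Sampling]
The class $\mathrm{SLH}(m,L)$ consists of the symmetric functions $f:[0,1]^m\to[0,1]$ with $|f(x)-f(y)|\le L\max_i|x_i-y_i|$ for all $x,y$. Given $f_0$ in this class and $0<\rho_n\le1$, draw $X_1,\ldots,X_n$ independently and uniformly from $[0,1]$, and set
\[
\bar\bT_j=\rho_nf_0(X_{j_1},\ldots,X_{j_m}),\qquad j\in H.
\]
Conditionally on $X$, the observations $\bA_j$, $j\in H$, are independent Bernoulli variables with means $\bar\bT_j$.
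\end{define}

\section{Estimator and Main Results}\label{sec:main}

The estimator of \citet{bala2021} is the least squares fit
\[
\hat\bT\in\argmin_{\bT\in\mathcal T}\|\bA-\bT\|^2,
\]
with ties broken arbitrarily. If $\hat z$ is the selected map, then $\hat\bT$ is the orthogonal projection of $\bA$ onto $\mathcal T_{\hat z}$. Its entries are therefore block averages of $\bA$, and restricting the entries of $\bQ$ to $[0,1]$, as the original definition does, changes nothing.

\begin{thm}[Main Result]\label{thm:main}
Let $f_0\in\mathrm{SLH}(m,L)$ and $(\log n)^2n^{-\frac2{m+1}}\le\rho_n\le1$. Let $k=\lceil(\rho_nn^m)^{\frac1{m+2}}\rceil$, and let $n_0$ be any integer with $n/(2k)\le n_0\le n/k$. Then, for a constant $C$ depending on $L$ alone,
\[
\E_{\bA,X}\left[\frac1{n^m}\|\hat\bT-\bar\bT\|_F^2\right]\le C\left\{\rho_n^{\frac{2m+2}{m+2}}n^{-\frac{2m}{m+2}}+\rho_n\frac{\log n}{n^{m-1}}\right\}.
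\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two lemmas, both proved in Appendix~\ref{sec:proofs}. They hold for arbitrary $k,n_0$ with $kn_0\le n$.

\begin{lemma}[Estimation Error]\label{lem:est}
Let the $\bA_j$, $j\in H$, be independent Bernoulli variables with fixed means $\bar\bT_j\le\rho\le1$. Suppose that
\begin{equation}\label{eq:cond}
\rho\,(n_0/m)^{m-1}\ge m^2\log n.
\end{equation}
Then every fixed $\bT_*\in\mathcal T$ satisfies
\[
\E\|\hat\bT-\bar\bT\|^2\le4\|\bT_*-\bar\bT\|^2+500\,\rho\,(K+n\log k).
\]
\end{lemma}

\begin{lemma}[Approximation Error]\label{lem:approx}
If $f_0\in\mathrm{SLH}(m,L)$ and $n_0\ge m$, there is $\bT_*\in\mathcal T$, determined by $X$, with $\E_X\big[n^{-m}\|\bT_*-\bar\bT\|_F^2\big]\le4L^2\rho^2/k^2$.
\end{lemma}

Condition \eqref{eq:cond} forces $n_0\ge m$. So whenever it holds, Lemma~\ref{lem:est} applied conditionally on $X$, together with Lemma~\ref{lem:approx}, gives
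\begin{equation}\label{eq:total}
\E_{\bA,X}\left[\frac1{n^m}\|\hat\bT-\bar\bT\|_F^2\right]\le\frac{16L^2\rho^2}{k^2}+\frac{500\,\rho\,m!\,(K+n\log k)}{n^m}.
\end{equation}
It remains to substitute the parameters, taking care that no constant depends on $m$.

We may assume that $n$ exceeds a large absolute constant. Indeed, the loss is at most $1$, and for the finitely many remaining pairs $(n,m)$ the lower bound on $\rho$ keeps the claimed rate away from zero. Put $\kappa=(\rho n^m)^{1/(m+2)}$, so that $k=\lceil\kappa\rceil$. The hypothesis on $\rho$ gives $(\log n)^{m+1}\le n$, hence $m\le\log n$. It also gives $\kappa\ge n^{(m-1)/(m+1)}\ge n^{1/3}\ge m^2$ and
\[
\rho n_0\ge\frac{\rho n}{4\kappa}=\frac14(\rho^{m+1}n^2)^{\frac1{m+2}}\ge\frac14(\log n)^{3/2}.
\]
In particular $n_0\ge2m$. Hence $\rho(n_0/m)^{m-1}\ge2^{m-4}(\log n)^{3/2}/m$, and \eqref{eq:cond} follows because $2^m/m^3$ is bounded away from zero.

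Next, $m!K\le(\kappa+m)^m\le e^{m^2/\kappa}\kappa^m\le3\kappa^m$. The term $m!\,n\log k$ is at most $6n\log n$ if $m\le3$, and at most $n(\log n)^{m+1}\le n^2\le\kappa^m$ if $m\ge4$. The right side of \eqref{eq:total} is therefore at most
\[
16L^2\frac{\rho^2}{\kappa^2}+2000\,\frac{\rho\kappa^m}{n^m}+3000\,\frac{\rho\log n}{n^{m-1}}.
\]
Since $\rho^2/\kappa^2=\rho\kappa^m/n^m=\rho^{\frac{2m+2}{m+2}}n^{-\frac{2m}{m+2}}$, the theorem follows.
\end{proof}

\begin{remark}
Theorem~1 of \citet{bala2021} is printed with the condition $n_0\ge n/k$. Since $\mathcal Z_{n,k,n_0}$ is empty when $n_0>n/k$, this has to be read as $n_0=n/k$ up to rounding, and the proof there takes $k=\lfloor n/n_0\rfloor$. Theorem~\ref{thm:main} covers $n_0=n/k$, $n_0=\lfloor n/k\rfloor$, and every $n_0$ with $k=\lfloor n/n_0\rfloor$.
\end{remark}

\begin{remark}
If $C$ may depend on $m$, the same rate holds for sparser hypergraphs. When $\kappa\ge1$ we have $K\le(2\kappa)^m$ and $\rho_n(n_0/m)^{m-1}\ge(4m)^{1-m}(\rho_n^3n^{2m-2})^{1/(m+2)}$. So \eqref{eq:total} applies, and yields the rate, as soon as
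\[
\rho_n\ge c_m(\log n)^{\frac{m+2}3}\,n^{-\frac{2(m-1)}3}
\]
for a sufficiently large $c_m$. The power $n_0^{m-1}$ responsible for this gain already occurs in the appendix of \citet{bala2021}, although the theorem there does not exploit it.
\end{remark}

\section{Discussion}

We close by comparing the two proofs of the estimation bound, which is where the difficulty of the theorem lies.

\medskip\noindent\textbf{What is removed}: The original argument normalizes the projected noise and covers the unit ball. Normalizing loses control of the entries, so the net has to be modified to recover it, and the resulting bound contains a random max-norm. The lattice used here is never normalized, and its entries are bounded by definition. The choice of the partition and of the block values is paid for in one sum, so there is no separate clustering term. The two-line Lemma~\ref{lem:mgf} is the only concentration estimate.

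\medskip\noindent\textbf{What remains}: One union bound is still needed, to show that no admissible block is unusually dense. It is the only place in Lemma~\ref{lem:est} where the sizes of the classes matter. We need it at the single level $8\rho_n$, whereas the original proof needs a tail bound at every level.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $A,\theta,\hat\theta,\theta_*$ for $\bA,\bar\bT,\hat\bT,\bT_*$, and let $\xi=A-\theta$. For $z\in\mathcal Z_{n,k,n_0}$, let $\Lambda_z$ be the finite set of $u\in\mathcal T_z$ whose value on each block $B$ lies in $[0,8\rho]$ and is an integer multiple of $8\sqrt{\rho/|B|}$. Put
\[
\Lambda=\bigcup_z\Lambda_z,\qquad W(u)=4\langle u-\theta,\xi\rangle-\|u-\theta\|^2.
\]
Let $\tilde\theta$ be a point of $\Lambda_{\hat z}$ nearest to $\hat\theta$, and let $\Delta=\|\tilde\theta-\hat\theta\|^2$. As $A-\hat\theta$ is orthogonal to $\mathcal T_{\hat z}$,
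\[
\|A-\tilde\theta\|^2=\|A-\hat\theta\|^2+\Delta\le\|A-\theta_*\|^2+\Delta.
\]
Substituting $A=\theta+\xi$, expanding and multiplying by two, we get
\[
\|\tilde\theta-\theta\|^2-W(\tilde\theta)\le2\|\theta_*-\theta\|^2-4\langle\theta_*-\theta,\xi\rangle+2\Delta.
\]
The inner product on the right has mean zero, and $\|\hat\theta-\theta\|^2\le2\|\tilde\theta-\theta\|^2+2\Delta$. Therefore
\begin{equation}\label{eq:basic}
\E\|\hat\theta-\theta\|^2\le4\|\theta_*-\theta\|^2+2\,\E\max_{u\in\Lambda}W(u)+6\,\E\Delta.
\end{equation}

\medskip\noindent\textbf{Control of $\max W$}: Fix $z$ and $u\in\Lambda_z$. Write the value of $u$ on the block $B$ as $8\ell_B\sqrt{\rho/|B|}$ with $\ell_B\in\Z$, and the average of $\theta$ on $B$ as $8t_B\sqrt{\rho/|B|}$. The vector $v=(u-\theta)/(8\rho)$ has entries in $[-1,1]$. By Lemma~\ref{lem:mgf}, followed by Cauchy--Schwarz on each block,
\[
\E\exp\Big(\frac{W(u)}{32\rho}\Big)=\E\,e^{\langle v,\xi\rangle-2\rho\|v\|^2}\le e^{-\rho\|v\|^2}=\exp\Big(-\frac{\|u-\theta\|^2}{64\rho}\Big)\le\prod_Be^{-(\ell_B-t_B)^2}.
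\]
By Lemma~\ref{lem:gauss}, the sum of the right side over all integer vectors $(\ell_B)$ is at most $3^K$. There are at most $k^n$ maps $z$, so Jensen's inequality gives
\begin{equation}\label{eq:W}
\E\max_{u\in\Lambda}W(u)\le32\rho\log\sum_{u\in\Lambda}\E\exp\Big(\frac{W(u)}{32\rho}\Big)\le32\rho\,(K\log3+n\log k).
\end{equation}

\medskip\noindent\textbf{Control of $\Delta$}: If $\|\hat\theta\|_\infty\le8\rho$, rounding down on each block shows that $\Delta\le64\rho K$. In any case $\Delta\le\|\hat\theta\|^2\le n^m$, because $0\in\Lambda_{\hat z}$. It remains to show that block averages above $8\rho$ are unlikely. Note that \eqref{eq:cond} implies $n_0\ge m$ and $\rho\ge n^{-m}$.

A block $B$ of any $z\in\mathcal Z_{n,k,n_0}$ is determined by a list $V_1,\ldots,V_m\subset[n]$ of classes, possibly with repetitions. It consists of the sets $\{j_1,\ldots,j_m\}$ of distinct vertices with $j_i\in V_i$. Let $s=\max_i|V_i|$. Choosing the vertices one at a time, starting in a largest class, we find
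\[
|B|\ge\frac{s(n_0-1)\cdots(n_0-m+1)}{m!}\ge\frac sm\Big(\frac{n_0}m\Big)^{m-1}\ge\frac{ms\log n}\rho,
\]
where we used $(n_0-i)/(m-i)\ge n_0/m$ and then \eqref{eq:cond}. If the average of $A$ on $B$ exceeds $8\rho$, then $\langle\mathbf 1_B,\xi\rangle>7\rho|B|$. By Markov's inequality and Lemma~\ref{lem:mgf} with $v=\mathbf 1_B$, this has probability at most $e^{-6\rho|B|}\le n^{-6ms}$. Each $V_i$ is the image of a map $[s]\to[n]$, so over all $z$ together there are at most $n^{ms}$ lists with a given $s$. Hence
\[
\P(\|\hat\theta\|_\infty>8\rho)\le\sum_{s\ge1}n^{-5ms}\le n^{-2m},\qquad\text{and so}\qquad\E\Delta\le64\rho K+n^{-m}\le65\rho K.
\]
Insert this and \eqref{eq:W} into \eqref{eq:basic}. The lemma follows, since $64\log3+390<500$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Fix sizes $n_1,\ldots,n_k\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ with sum $n$. Sort the vertices by their labels and cut the list into consecutive classes of these sizes. This defines a map $z_*\in\mathcal Z_{n,k,n_0}$. Let $[x_a,x_a+\delta_a]$ be the smallest interval containing the labels of class $a$. Define $\bT_*\in\mathcal T_{z_*}$ by the symmetric tensor $\bQ_{a_1,\ldots,a_m}=\rho f_0(x_{a_1},\ldots,x_{a_m})$. The Lipschitz condition gives
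\begin{equation}\label{eq:bias}
\|\bT_*-\bar\bT\|_F^2\le L^2\rho^2\sum_{a_1,\ldots,a_m\in[k]}n_{a_1}\cdots n_{a_m}\max_i\delta_{a_i}^2.
\end{equation}
The length $\delta_a$ is the difference of two uniform order statistics whose ranks differ by $r=n_a-1\le n/k$, so it has the $\mathrm{Beta}(r,n+1-r)$ distribution. Thus
\[
\E\delta_a=\frac r{n+1}\le\frac1k,\qquad\operatorname{Var}\delta_a=\frac{r(n+1-r)}{(n+1)^2(n+2)}\le\frac1{kn}.
\]
Since $\max_i\delta_{a_i}^2\le2/k^2+2\sum_i(\delta_{a_i}-\E\delta_{a_i})^2$ and $km\le n$, we obtain
\[
\E\max_i\delta_{a_i}^2\le\frac2{k^2}+\frac{2m}{kn}\le\frac4{k^2}.
\]
The weights $n_{a_1}\cdots n_{a_m}$ in \eqref{eq:bias} are deterministic and sum to $n^m$, which proves the lemma.
\end{proof}

\section{Auxiliary Results}

Both facts below are standard, and we include their proofs.

\begin{lemma}\label{lem:mgf}
Let $A$ have independent Bernoulli entries with means $\theta_j\le\rho$. If $\|v\|_\infty\le1$, then $\E\,e^{\langle v,A-\theta\rangle}\le e^{\rho\|v\|^2}$.
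\end{lemma}

\begin{proof}
For $|t|\le1$ we have $\E\,e^{t(A_j-\theta_j)}=e^{-t\theta_j}\big(1+\theta_j(e^t-1)\big)\le e^{\theta_j(e^t-1-t)}\le e^{\rho t^2}$. Take $t=v_j$ and multiply over $j$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For every $t\in\R$, we have $\sum_{\ell\in\Z}e^{-(\ell-t)^2}\le1+\sqrt\pi<3$.
\end{lemma}

\begin{proof}
For $0<y<1$, the number of integers in the interval $\{x:e^{-(x-t)^2}>y\}$ is at most one plus its length. Integrate over $y$ and use $\int_\R e^{-x^2}\,dx=\sqrt\pi$.
\end{proof}

\end{document}
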